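# Sharp stability of the random projection characterization of Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on a Hilbert space is known to be Gaussian if a suitably chosen random projection is Gaussian with positive probability. It is shown here that this characterization is stable, and the optimal exponent is found. Suppose that the direction has a log-concave law and that, with probability $p$, the projection is within Kolmogorov distance $\varepsilon$ of some normal law. Then, outside a set of directions of probability $Cp^{-1}\varepsilon^{c\delta^2}$, the projections are within $\delta$ of those of one Gaussian distribution. No moments are assumed, and the constants depend neither on the dimension nor on the distributions involved. For small $\delta$, every $c<4/\pi$ is admissible and no $c>4/\pi$ is.

A second inequality covers all dissipative directions and contains the original characterization. As an application, the optimal error exponent of Gaussianity tests based on $k$ random projections is obtained, to first order in the separation.

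*Key words:* Random projections, Gaussian distributions, stability, log-concave measures, goodness-of-fit tests.

## 1 Introduction

Random projections reduce a hypothesis about functional data to a hypothesis about real random variables. Let $P$ be a Borel probability on a real separable Hilbert space $\mathbb H$, and let $P_h$ be its image under $\langle\cdot,h\rangle$. Cuesta-Albertos, Fraiman and Ransford [6] proved that, under a moment condition, one random projection distinguishes $P$ from any other given distribution. Cuesta-Albertos, del Barrio, Fraiman and Matrán [5] extended this to the Gaussian family.

In [5], the law of a random element $U$ is called *dissipative* if there is an orthonormal basis $\{v_n\}$ such that, for $V_n=\operatorname{span}\{v_1,\dots,v_n\}$ and every $n\ge2$, the component $U_{V_n^\perp}$ is a.s. nonzero and the conditional law of $U_{V_n}$ given $U_{V_n^\perp}$ is absolutely continuous. The main result of that paper, Theorem 3.6 there, is the following.

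**Theorem 1.1 (Cuesta-Albertos, del Barrio, Fraiman, Matrán)** *If $\mu$ is dissipative and $\mu\{h:P_h\text{ is Gaussian}\}>0$, then $P$ is Gaussian.*

The Gaussianity tests in [5] and [13] rest on this theorem. However, a sample can only show that a projection is *nearly* Gaussian, and Theorem 1.1 then gives no information. The difficulty is real, since Diaconis and Freedman [7] showed that many non-Gaussian laws in high dimension have mostly near-Gaussian projections.

Our aim is to replace Theorem 1.1 by inequalities with the best exponent. Let $d$ be the Kolmogorov distance. For a law $F$ on the line, let $\Delta(F)$ be its $d$-distance to the set of Gaussian laws, point masses included, and put $\Delta_P(h)=\Delta(P_h)$. Our main result, Theorem 3.2, states that for every log-concave $\mu$, every $P$ and every $\varepsilon\in(0,1)$ there is a Gaussian distribution $Q$ on $\mathbb H$ such that

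$$\mu\{h:\Delta_P(h)\le\varepsilon\}\cdot\mu\{h:d(P_h,Q_h)>\delta\}\le C\varepsilon^{c\delta^2},\qquad 0<\delta\le\delta_0. \tag{1}$$

Here $c$ is any positive number below $4/\pi$, and $C,\delta_0$ depend on $c$ alone. The number $4/\pi$ cannot be increased. All Gaussian directions are covered, including the Brownian ones used in [5], and by homogeneity so are uniform directions on a sphere.

The closest quantitative result we know is due to Cholaquidis [3]. For arbitrary laws on a ball of $\mathbb R^N$, he proves that a Wasserstein error $\varepsilon$ on a set of directions of measure $p$ gives a global error $O(1/\log(1/\varepsilon))$, and that this order is optimal. The constant in his bound depends on $N$, on the radius and on $1/p$. A convergence theorem in $\mathbb R^N$ that allows Gaussian limits, without a rate, appears in [4]. These results do not apply to (1), where the support is unbounded, the dimension may be infinite, and the approximating normal laws need not be projections of a common distribution. The influence of the law of the direction on the power of two-sample tests is studied in [11].

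We borrow several ideas. The polynomial dependence of moments on the direction is the basis of [6], and it is combined with a Remez inequality in [3]. Truncation at height $\sqrt{\log(1/\varepsilon)}$ goes back to Sapogov [15]. The passage from segments to log-concave measures uses a lemma of Nazarov, Sodin and Volberg [12].

Section 2 treats a given Gaussian distribution. In Subsection 3.1 we construct $Q$ and prove (1). Subsection 3.2 gives an inequality, with the same exponent, for all dissipative measures. It contains Theorem 1.1 and also limits the Diaconis–Freedman effect. Under a condition on scales, if one projection of a law on $\mathbb R^N$ is more than $\delta$ away from normality, then most projections are at a distance of order at least $N^{-(\pi/8+o(1))/\delta^2}$, where $o(1)$ refers to $\delta\to0$. Subsection 3.3 shows that these results are sharp. Section 4 applies them to tests. A one-dimensional estimate is deferred to the Appendix.

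Throughout, $\nu$ is the underlying probability, $\mathcal L(X)$ is the law of $X$, and $\ell$ is Lebesgue measure on $\mathbb R$. The random elements $Y,Y'$ are independent with law $P$, and $G,G_0,G_1,\dots$ are independent standard normal variables. When a Gaussian distribution $Q$ is under discussion, $\sigma(h)$ is the standard deviation of $Q_h$ and
$$D(h)=d(P_h,Q_h).$$
The orthonormal Hermite polynomials for $N(0,1)$ are $H_0,H_1,\dots$. The constant $C$ may change from line to line.

We use some elementary facts without comment. Two laws at distance $\varepsilon$ give masses differing by at most $2\varepsilon$ to any interval, and their symmetrizations are at distance at most $2\varepsilon$. The distance $d$ is lower semicontinuous for weak convergence, and continuous at pairs in which one law has no atoms. Hence $D$ is lower semicontinuous, and continuous on $\{\sigma>0\}$. Finally, $\Delta$ is lower semicontinuous and its infimum is attained. Indeed, a point mass at a median gives $\Delta\le1/2$, and Gaussian laws within a fixed distance less than $1/2$ of a tight sequence have bounded parameters.

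## 2 Stability for a given distribution

We first transfer information on moments from part of a segment to the plane that it spans.

**Lemma 2.1** *Let $Q$ be a centered Gaussian distribution. Let $g,b\in\mathbb H$, $r>0$, $\alpha\in(0,1]$, $\varepsilon\in(0,1)$ and $L=\log(1/\varepsilon)$. Assume that*
$$\ell\{s\in[0,1]:D(g+sb)\le\varepsilon,\ \sigma(g+sb)\le r\}\ge\alpha. \tag{2}$$
*Then there is an event $\Omega_0$ with $\nu(\Omega_0)\ge1-6\varepsilon$ such that, for $h=xg+yb$ with $|x|,|y|\le1$, the variable $X_h=\langle Y,h\rangle\mathbf 1_{\Omega_0}$ is bounded and*
$$\big|EX_h^j-\sigma(h)^jEG^j\big|\le15\varepsilon\big(16r\sqrt L/\alpha\big)^j,\qquad1\le j\le L.$$

PROOF.- The set $S$ in (2) is compact. Let $s_-<s_+$ be its extreme points, put $R=r\sqrt{2L}$, and let $\Omega_0$ be the event that both $|\langle Y,g+s_\pm b\rangle|\le R$. Since $\nu(|G|>t)\le e^{-t^2/2}$, we have $\nu(\Omega_0^c)\le6\varepsilon$. On $\Omega_0$ both $\langle Y,g\rangle$ and $\langle Y,b\rangle$ are bounded. Therefore
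$$f(x,y)=EX_{xg+yb}^j-\int\langle z,xg+yb\rangle^j\,dQ(z)$$
is a homogeneous polynomial of degree $j$.

Let $s\in S$. By convexity $|X_{g+sb}|\le R$, and the law of this variable is within $7\varepsilon$ of $Q_{g+sb}$. Integration by parts gives
$$|f(1,s)|\le14\varepsilon R^j+R^j\int_1^\infty jv^{j-1}e^{-Lv^2}dv\le15\varepsilon R^j,$$
because $e^{-Lv^2}\le\varepsilon v^{-2L}$ and $j\le L$.

For $0\le i\le j$, let $s_i$ be the first point of $S$ with $\ell(S\cap[0,s_i])=i\alpha/j$. Then $|s_i-s_l|\ge|i-l|\alpha/j$. Lagrange's formula reads
$$f(x,y)=\sum_{i=0}^jf(1,s_i)\prod_{l\ne i}\frac{y-s_lx}{s_i-s_l}.$$
For $|x|,|y|\le1$ it yields
$$|f(x,y)|\le15\varepsilon R^j\Big(\frac{2j}{\alpha}\Big)^j\sum_{i=0}^j\frac1{i!(j-i)!}\le15\varepsilon\Big(\frac{4eR}{\alpha}\Big)^j.$$
Since $4e\sqrt2<16$, the result follows. $\square$

To return from moments to distributions, let $\kappa_m$ be the supremum of $d(\mathcal L(X),N(0,1))$ over all $X$ with $EX^{2m}<\infty$ and
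$$\big|E[H_i(X)H_j(X)]-\mathbf 1_{\{i=j\}}\big|\le e^{-m},\qquad0\le i,j\le m. \tag{3}$$
Lemma 5.1 in the Appendix shows that
$$\limsup_{m\to\infty}\sqrt m\,\kappa_m\le\sqrt{\pi/8}. \tag{4}$$

**Proposition 2.2** *Given $c\in(0,4/\pi)$, there are $\delta_0\in(0,1)$ and $M_0>e$ with the following property. Let $Q$ be Gaussian, assume (2), and let $h=xg+yb$ with $|x|,|y|\le1$. If*
$$0<\delta\le\delta_0,\qquad M:=\varepsilon^{-c\delta^2}\ge M_0,\qquad r\le M\alpha\,\sigma(h),$$
*then $D(h)\le\delta$.*

PROOF.- Translating both laws, we may assume that $Q$ is centered. Fix $c'\in(c,4/\pi)$ and put
$$m=\lfloor1/(2c'\delta^2)\rfloor,\qquad u=L/m,\qquad\rho=16M\sqrt L.$$
Then $u\ge(2c'/c)\log M\ge2$, so $2m\le L$. By Lemma 2.1, the variable $X=X_h/\sigma(h)$ satisfies $|EX^j-EG^j|\le15\varepsilon\rho^j$ for $j\le2m$.

The norm $|\sum_ja_jt^j|_\rho=\sum_j|a_j|\rho^j$ on polynomials is submultiplicative. Recall that $\sqrt{j!}\,H_j(t)=E(t+\mathrm iG)^j$ and $E|G|^j\le j^{j/2}$. As $\rho\ge\sqrt m$, for $j\le m$ we get
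$$|H_j|_\rho=\frac{E(\rho+G)^j}{\sqrt{j!}}\le\frac{(2\rho)^j}{\sqrt{j!}}\le\frac{(2\rho)^m}{\sqrt{m!}}.$$
Hence the left side of (3) is at most
$$15\varepsilon\Big(\frac{4e\rho^2}m\Big)^m=15\big(1024\,e\,uM^2e^{-u}\big)^m\le15\big(1024\,e\,u\,e^{-(1-c/c')u}\big)^m.$$
Since $u\ge2\log M_0$, this is at most $e^{-m}$ when $M_0$ is large. Thus
$$D(h)\le6\varepsilon+\kappa_m\le6e^{-2m}+\kappa_m.$$
By (4), the last expression divided by $\delta$ has upper limit at most $\sqrt{\pi c'/4}<1$ as $\delta\to0$. This determines $\delta_0$. $\square$

A probability $\mu$ on $\mathbb H$ is *log-concave* if $\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$ for compact $A,B$ and $t\in(0,1)$. Gaussian measures and uniform distributions on segments are examples, and the class is closed under projections.

We need two known properties of such measures. First, let $q$ be a seminorm whose square is a continuous quadratic form. Then $\bar q=(\int q^2d\mu)^{1/2}$ is finite and, if $\bar q>0$,
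$$\mu\{q\ge t\bar q\}\le C_0e^{-t/C_0},\qquad\mu\{q\le t\bar q\}\le C_0t,\qquad t>0, \tag{5}$$
where $C_0$ is an absolute constant. Finiteness and the first bound are due to Borell [1]. In finite dimension the second is the quadratic case of the small-ball inequality in [2] and [12, §2]. It passes to $\mathbb H$ because $q(h_{V_n})\to q(h)$ in $L^2(\mu)$.

Second, let $\mu$ be log-concave on $\mathbb R^n$, let $A$ be closed and let $\alpha\in(0,1)$. Let $A_\alpha$ consist of those $x\in A$ such that $A$ occupies a proportion at least $1-\alpha$ of every segment containing $x$. The geometric Kannan–Lovász–Simonovits lemma of [12, §1 and its final remark] states that
$$\mu(A_\alpha)\le\mu(A)^{1/\alpha}. \tag{6}$$
For a degenerate $\mu$, one applies it in the affine hull of the support.

**Theorem 2.3** *Given $c\in(0,4/\pi)$, there are $C,\delta_0>0$, depending only on $c$, such that*
$$\mu\{D<\varepsilon\}\,\mu\{D>\delta\}\le C\varepsilon^{c\delta^2},\qquad0<\varepsilon<1,\quad0<\delta\le\delta_0,$$
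*for every $P$, every log-concave $\mu$ and every Gaussian $Q$ with $\mu\{\sigma>0\}>0$.*

PROOF.- Fix $c_1\in(c,4/\pi)$, take $\delta_0,M_0$ from Proposition 2.2 for $c_1$, and put $M=\varepsilon^{-c_1\delta^2}$. If $M<M_0$, the inequality holds with $C=M_0$. Otherwise define
$$r=C_0\bar\sigma\log M,\qquad O=\{0<\sigma<r,\ D<\varepsilon\},\qquad p=\mu(O).$$
By (5), $\mu\{D<\varepsilon\}\le p+C_0/M$, so we may assume $p>0$. Let
$$\alpha=p/\log M,\qquad B=\{\sigma>r/(M\alpha),\ D>\delta\}.$$
Both $O$ and $B$ are open. By Proposition 2.2, whenever the segment from $g$ to $g+b$ meets $B$,
$$\ell\{s\in[0,1]:g+sb\in O\}<\alpha.$$
The case $b=0$ shows that $O$ and $B$ are disjoint.

Let $\mu_n$ be the projection of $\mu$ on $V_n$, for any orthonormal basis. Applying (6) to $A=V_n\setminus O$ gives $\mu_n(B)\le\exp(-\mu_n(O)/\alpha)$. Since $\mu_n\to\mu$ weakly and both sets are open,
$$\mu(B)\le e^{-p/\alpha}=1/M.$$
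Also, by (5), $\mu\{\sigma\le r/(M\alpha)\}\le C_0^2(\log M)^2/(Mp)$. Altogether,
$$\mu\{D<\varepsilon\}\,\mu\{D>\delta\}\le\frac{C_0+1+C_0^2(\log M)^2}{M}\le CM^{-c/c_1}.\qquad\square$$

## 3 The family of Gaussian distributions

From now on no Gaussian distribution on $\mathbb H$ is given, and each direction may have its own normal approximation.

### 3.1 Log-concave directions

The moments of $P$ may not exist, and when they do, they may be governed by rare outliers. The next result shows that a truncation adapted to $\mu$ produces a suitable mean and covariance, at an arbitrarily small cost in the power of $\varepsilon$.

**Proposition 3.1** *Let $C_1=2C_0+1$. For each $\eta\in(0,1)$ there is $\varepsilon_0(\eta)>0$ such that, for every log-concave $\mu$, every $P$ and $0<\varepsilon\le\varepsilon_0$, one of the following holds.*

*(a) There is $y_0\in\mathbb H$ with $\nu(\langle Y-y_0,h\rangle=0)\ge1-10\varepsilon$ for $\mu$-a.e. $h$.*

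*(b) There is a Gaussian distribution $Q$ on $\mathbb H$ with*
$$\mu\{\sigma>0,\ D<\varepsilon^{1-\eta}\}\ge\mu\{\Delta_P\le\varepsilon\}-C_1\varepsilon^{\eta/8}.$$

PROOF.- Consider the continuous seminorm $|y|_\mu=(\int\langle y,h\rangle^2d\mu(h))^{1/2}$. Let $R\ge0$ be the least number with $\nu(|Y-Y'|_\mu>R)\le10\varepsilon$. By Fubini's theorem, $\nu(|Y-y_0|_\mu>R)\le10\varepsilon$ for some $y_0$. If $R=0$, Fubini's theorem gives (a). Otherwise we replace $Y$ by $(Y-y_0)/R$, so that
$$\nu(|Y|_\mu>1)\le10\varepsilon\le\nu(|Y-Y'|_\mu\ge1).$$

Let $\tilde Y=Y\mathbf 1\{|Y|_\mu\le1,\ \|Y\|\le R'\}$, with $R'$ so large that $\nu(\tilde Y\ne Y)\le11\varepsilon$. This element is bounded, so there is a Gaussian distribution $Q$ on $\mathbb H$ with the same mean and covariance. Put $L=\log(1/\varepsilon)$, $t=\varepsilon^{\eta/8}$ and $j=\lceil8/\eta\rceil$. In the rest of the proof, $C$ depends only on $\eta$.

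We discard two sets of directions. By (5), the conditional probability
$$\nu\big(|\langle Y-Y',h\rangle|\le t\ \big|\ |Y-Y'|_\mu\ge1\big)$$
has $\mu$-integral at most $C_0t$. It therefore exceeds $1/2$ on a set of measure at most $2C_0t$. Again by (5), $\int E|\langle\tilde Y,h\rangle|^jd\mu(h)\le C$. Markov's inequality now shows that, outside a set of measure $2C_0t+t^j\le C_1t$,
$$\nu(|\langle Y-Y',h\rangle|>t)\ge5\varepsilon,\qquad E|\langle\tilde Y,h\rangle|^j\le Ct^{-j}. \tag{7}$$

Let $h$ satisfy (7) and $\Delta_P(h)\le\varepsilon$, and choose $N(a,\tau^2)$ within $\varepsilon$ of $P_h$. By the first part of (7), $N(0,2\tau^2)$ gives mass at least $\varepsilon$ to $\{|x|>t\}$. Hence
$$\tau\ge t/(2\sqrt L). \tag{8}$$

The law of $X=\langle\tilde Y,h\rangle$ is within $12\varepsilon$ of $N(a,\tau^2)$. By the second part of (7), for small $\varepsilon_0$ this normal law gives mass at least $3/4$ to an interval $[-C/t,C/t]$. Thus $|a|+\tau\le C/t$, and both laws have $j$th absolute moment at most $Ct^{-j}$. Their distribution functions then differ at $x$ by at most $\min\{12\varepsilon,C|tx|^{-j}\}$. Integrating by parts and splitting at $|x|=\varepsilon^{-1/j}/t$, we obtain
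$$|EX-a|\le C\varepsilon^{1-1/j}t^{-1},\qquad|\sigma(h)^2-\tau^2|\le C\varepsilon^{1-2/j}t^{-2}.$$
Together with (8), this gives
$$\frac{|EX-a|}\tau+\Big|\frac{\sigma(h)^2}{\tau^2}-1\Big|\le CL\varepsilon^{1-2/j}t^{-4}\le CL\varepsilon^{1-3\eta/4}.$$
Near $N(0,1)$, a normal law is a Lipschitz function of its mean and variance in the distance $d$. So, for small $\varepsilon_0$, we have $\sigma(h)>0$ and $D(h)\le\varepsilon+CL\varepsilon^{1-3\eta/4}<\varepsilon^{1-\eta}$. This proves (b). $\square$

We can now prove the main result.

**Theorem 3.2** *Let $0<c<4/\pi$. There are $C,\delta_0>0$, depending only on $c$, with the following property. For every separable Hilbert space $\mathbb H$, every log-concave probability $\mu$ and Borel probability $P$ on $\mathbb H$, and every $\varepsilon\in(0,1)$, there is a Gaussian distribution $Q$ on $\mathbb H$ such that*
$$\mu\{h:\Delta_P(h)\le\varepsilon\}\cdot\mu\{h:d(P_h,Q_h)>\delta\}\le C\varepsilon^{c\delta^2}\qquad\text{for all }0<\delta\le\delta_0.$$
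*For $c>4/\pi$ the statement is false, even if $\mu$ is the standard Gaussian measure on $\mathbb R^2$.*

PROOF.- Fix $c_1\in(c,4/\pi)$ and put $\eta=1-c/c_1$. Take $\delta_0<1$ from Theorem 2.3 for $c_1$, reduced so that $c\delta_0^2\le\eta/8$. If $\varepsilon>\varepsilon_0(\eta)$, any $Q$ works with $C=1/\varepsilon_0$. Otherwise we apply Proposition 3.1.

In case (a), let $Q$ be the point mass at $y_0$. Then $D\le10\varepsilon$ a.e., so the left side vanishes for $\delta\ge10\varepsilon$. For smaller $\delta$ we have $\varepsilon^{c\delta^2}\ge\varepsilon^{100c\varepsilon^2}$, which is bounded away from zero.

In case (b), the left side is at most
$$\mu\{\sigma>0,\ D<\varepsilon^{1-\eta}\}\,\mu\{D>\delta\}+C_1\varepsilon^{\eta/8}.$$
The first term is zero or, by Theorem 2.3, at most $C\varepsilon^{(1-\eta)c_1\delta^2}=C\varepsilon^{c\delta^2}$. The second is at most $C_1\varepsilon^{c\delta^2}$.

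The last assertion is proved in Example 3.6. $\square$

**Corollary 3.3** *If $\mu$ is log-concave and $\mu\{\Delta_P\le\varepsilon\}\ge p>0$, where $0<\varepsilon<1$, then some Gaussian $Q$ satisfies*
$$\int d(P_h,Q_h)\,d\mu(h)\le C\sqrt{\frac{\log(2/p)}{\log(1/\varepsilon)}},$$
*where $C$ is an absolute constant.*

PROOF.- Take $c=1$. For $0<\delta\le1$,
$$\mu\{D>\delta\}\le\mu\{D>\delta_0\delta\}\le\min\{1,Cp^{-1}\varepsilon^{\delta_0^2\delta^2}\}.$$
Integrate in $\delta$. $\square$

### 3.2 Dissipative directions

For a general dissipative measure no estimate can be uniform in $P$ (Example 3.8), so the scales of $P$ must enter the bound. For a unit vector $h$ and $K\ge1$, we call $(P,h)$ *$K$-regular* if
$$\nu(|\langle Y-Y',g\rangle|\le K\|g\|)\ge\tfrac12\ \text{ for all }g\in\mathbb H,\qquad\nu\big(|\langle Y-Y',h\rangle|\ge\tfrac1K\big)\ge\tfrac1K. \tag{9}$$
Every pair for which $P_h$ is not a point mass is $K$-regular for some $K$.

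**Theorem 3.4** *Let $0<c<4/\pi$. There are $C,\delta_0>0$, depending only on $c$, such that if $(P,h)$ is $K$-regular, $0<\delta\le\delta_0$ and $\Delta_P(h)>\delta$, then*
$$\ell\{s\in[0,1]:\Delta_P(g+sh)\le\varepsilon\}\le CK^3(1+\|g\|)\,\varepsilon^{c\delta^2}$$
*for all $g\in\mathbb H$ and $\varepsilon\in(0,1)$.*

PROOF.- Fix $c_1\in(c,4/\pi)$ and $\eta=1-c/c_1$. Take $\delta_0,M_0$ from Proposition 2.2 for $c_1$, with $\delta_0$ reduced so that $c_1\delta_0^2\le\eta/8$. Put $\varepsilon_1=\varepsilon^{1-\eta}$ and $M=\varepsilon^{-c\delta^2}=\varepsilon_1^{-c_1\delta^2}$.

Suppose that the measure $p$ on the left exceeds $CK^3(1+\|g\|)/M$. Then $M>CK^3$ and $\varepsilon\le\varepsilon_1\le M^{-4}$. For large $C$ we thus have $M\ge M_0$ and $\varepsilon_1\le\min\{\varepsilon_0(\eta),1/(100K)\}$.

Apply Proposition 3.1 to the uniform distribution on the segment from $g$ to $g+h$. Alternative (a), used at two points of the segment, would give $\nu(\langle Y-Y',h\rangle\ne0)\le40\varepsilon$, contrary to (9). So there is a Gaussian $Q$, which we center by translating both laws, such that $D(g+sh)<\varepsilon_1$ on a set of measure at least $p-C_1/M\ge p/2$.

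At these points, (9) shows that $N(0,2\sigma(g+sh)^2)$ gives mass at least $2/5$ to $\{|x|\le K(1+\|g\|)\}$. Hence (2) holds with $b=h$, error $\varepsilon_1$, $\alpha=p/2$ and $r=2K(1+\|g\|)$. If $C\ge12$, then
$$r/\alpha\le M/(3K^2). \tag{10}$$

It remains to bound $\sigma(h)$ from below. Use Lemma 2.1 with $j=2$, together with (10) and $M^2\le\varepsilon_1^{-1/2}$. For large $C$,
$$EX_h^2\le\sigma(h)^2+\frac{427\,\varepsilon_1^{1/2}\log(1/\varepsilon_1)}{K^4}\le\sigma(h)^2+\frac1{8K^4}.$$
On the other hand, if $X_h'$ is an independent copy of $X_h$, then (9) gives
$$2EX_h^2\ge E(X_h-X_h')^2\ge K^{-2}(K^{-1}-12\varepsilon_1)\ge1/(2K^4).$$
Therefore $\sigma(h)\ge1/(3K^2)$, and $r\le M\alpha\sigma(h)$ by (10). Proposition 2.2 yields $\Delta_P(h)\le D(h)\le\delta$, a contradiction. $\square$

**Corollary 3.5** *Let $U$ have law $\mu$, and let $h$ be a unit vector such that the conditional law of $\langle U,h\rangle$ given $U_{h^\perp}$ is absolutely continuous. There is a nondecreasing function $\omega$, depending only on $\mu$ and $h$, with $\omega(0+)=0$, such that under the hypotheses of Theorem 3.4*
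$$\mu\{\Delta_P\le\varepsilon\}\le\omega\big(CK^3\varepsilon^{c\delta^2}\big).$$
*For the standard Gaussian measure on $\mathbb R^N$,*
$$\mu\{\Delta_P\le\varepsilon\}\le CK^3\sqrt N\,\varepsilon^{c\delta^2}. \tag{11}$$

PROOF.- Let $\lambda$ be the law of $U_{h^\perp}+Gh$, with $G$ independent of $U$. Then $\mu\ll\lambda$. Put $x=CK^3\varepsilon^{c\delta^2}$. For each $i\in\mathbb Z$, apply Theorem 3.4 with $g=U_{h^\perp}+ih$ and bound the normal density by its maximum on $[i,i+1]$. Summing over $i$ gives
$$\lambda\{\Delta_P\le\varepsilon\}\le\omega_0(x):=E\min\{1,C_2(1+\|U\|)x\},$$
with $C_2$ absolute. Since $\omega_0(0+)=0$, we may take $\omega(x)=\sup\{\mu(A):\lambda(A)\le\omega_0(x)\}$. In the standard Gaussian case $\lambda=\mu$ and $E\|U\|\le\sqrt N$. $\square$

Theorem 1.1 follows. A dissipative $\mu$ satisfies the hypothesis of Corollary 3.5 for every unit vector in $\bigcup_nV_n$. If $P$ is not Gaussian, the nonempty open cone $\{\Delta_P>0\}$ contains such a vector, and letting $\varepsilon\to0$ gives $\mu\{\Delta_P=0\}=0$. Inequality (11) is the bound on the Diaconis–Freedman effect announced in the Introduction.

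### 3.3 Optimality

For odd $m\ge3$, let $\xi_m$, independent of the normal variables, have the law given by the $m$-point Gauss quadrature for $N(0,1)$ (see [16, §3.4]). It is symmetric, and its first $2m-1$ moments are those of $G$. Its atom at zero has mass
$$\lambda_m=\Big(\sum_{j<m}H_j(0)^2\Big)^{-1}\sim\sqrt{\frac\pi{2m}},$$
since $H_{2j}(0)^2=4^{-j}\binom{2j}j$ and $H_{2j+1}(0)=0$. The law of $\xi_m$ is at distance at least $\lambda_m/2$ from every atomless law, and at least $(1-\lambda_m)/2$ from every point mass. By lower semicontinuity, for large $m$ and any $\delta<\lambda_m/2$ there is $\beta>0$ such that
$$\Delta(\mathcal L(\xi_m+tG))>\delta,\qquad|t|\le\beta. \tag{12}$$

In the opposite regime, the $\chi^2$-divergence satisfies
$$\chi^2\big(\mathcal L(G+\tau\xi_m),N(0,1+\tau^2)\big)\le A_m^2\tau^{4m},\qquad|\tau|\le1/2, \tag{13}$$
for some constant $A_m$. Indeed, for $W=\xi_m$ or $W=G_0$, the density of $G+\tau W$ with respect to $N(0,1)$ is $\sum_j\tau^jE(W^j)H_j/\sqrt{j!}$. The two series agree below order $2m$, the numbers $(EW^j)^2/j!$ are bounded in $j$, and the second density is at least $(1+\tau^2)^{-1/2}$. Parseval's identity gives (13). In particular, $\Delta(\mathcal L(G+\tau\xi_m))\le A_m\tau^{2m}$.

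The device of hiding a quadrature law in one direction comes from Diakonikolas, Kane and Stewart [8]. Bounds such as (13) are standard; see [18].

**Example 3.6** *The constant $4/\pi$.* Let $c>4/\pi$ and $\delta_0>0$. Choose a large odd $m$ and $\delta<\min\{\delta_0,\lambda_m/2\}$ with $2mc\delta^2>1$.

Let $\mu$ be standard Gaussian on $\mathbb R^2$ and $Y=(a\xi_m,G)$, with $a>0$ small. On $\{|h_1|\le|h_2|\}$, which has measure $1/2$, we have $\Delta_P\le\varepsilon:=A_ma^{2m}$. By (12), for every Gaussian $Q$ we have $D\ge\Delta_P>\delta$ on $\{|h_2|<\beta a|h_1|\}$. So the left side of (1) is at least $\pi^{-1}\arctan(\beta a)$, while $\varepsilon^{c\delta^2}=o(a)$. This completes the proof of Theorem 3.2.

Next let $Y=(\xi_m,G_2,\dots,G_N)$, with $N$ large. Its covariance is the identity, so (9) holds for the first coordinate vector with $K$ independent of $N$. In that direction $\Delta_P>\delta$. A standard Gaussian $U$ satisfies $U_1^2\le2\|U\|^2/N$ with probability at least $1/2$, and then (13) gives $\Delta_P(U)\le\varepsilon:=A_m(4/N)^m$. As $\sqrt N\varepsilon^{c\delta^2}\to0$, inequality (11), and hence Theorem 3.4, also fails for $c>4/\pi$. $\square$

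**Example 3.7** *The rate in Corollary 3.3.* Let $\mu$ be standard Gaussian on $\mathbb R^2$. For small $\varepsilon$ we construct $P$ such that
$$\mu\{\Delta_P\le\varepsilon\}\ge1/4,\qquad\mu\big\{\Delta_P\ge c_*/\sqrt{\log(1/\varepsilon)}\big\}\ge c_*,$$
with $c_*>0$ absolute. The perturbation is a bush of wave packets, a familiar object in harmonic analysis.

Fix a smooth probability density $\zeta$ supported in $[1,2]$. Then $\psi(x)=\int\zeta(w)\sin(wx)\,dw$ is a nonzero, odd, analytic Schwartz function. Let $T=3\sqrt{\log(1/\varepsilon)}$, let $J\ge2$ be a constant chosen below, and put $I=\{J,2J,\dots\}\cap[0,T]$. Define
$$f(x)=a\sin^2(x_1)\sum_{j\in I}\psi(Tx_2-jx_1).$$
The sum is bounded by $C(1+1/|x_1|)$, so $|f|\le1$ for some $a\in(0,1)$ independent of $J$ and $T$. Since $f$ is odd, $dP=(1+f)\,d\mu$ is a probability.

The function $f$ is a superposition of exponentials $e^{\mathrm i\langle z,x\rangle}$, of total absolute weight at most $T$. Their frequencies are $z=\pm(l-wj,wT)$, with $l\in\{0,\pm2\}$, $w\in[1,2]$ and $j\in I$. Let $h=(1,\tau)$ with $0\le\tau\le1$. These frequencies lie at distance at least $(T-2)/\sqrt2\ge T/2$ from the line $\mathbb Rh$. Under $\mu$, the conditional expectation of each exponential given $\langle x,h\rangle$ therefore has modulus at most $e^{-T^2/8}$. Thus $d(P_h,\mu_h)\le Te^{-T^2/8}\le\varepsilon$. The multiples of these vectors $h$ have measure $1/4$.

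Now let $h=(-s,T)$, and write $\phi$ for the standard normal density. A change of variables gives $\int\psi\,dP_h=(a/T)\sum_{j\in I}\Gamma_j(s)$, where
$$\Gamma_j(s)=\iint\sin^2(x)\,\phi(x)\,\phi\Big(\frac{v+jx}T\Big)\,\psi(v)\,\psi(v+(j-s)x)\,dv\,dx.$$
Restricting to $|x|,|v|\le1$ shows that $\Gamma_j(j)\ge3c_0$ for an absolute $c_0>0$. Also $|\Gamma_j'|\le C$. Moreover $|\Gamma_j(s)|\le C/(j-s)^2$, because $\int|\psi(v)\psi(v+y)|\,dv\le C/y^2$ and $\sin^2x\le x^2$. We can therefore fix $b\in(0,1)$ small and $J$ large so that $\int\psi\,dP_h\ge ac_0/T$ whenever $s$ is within $b$ of $I$.

Take such an $s$ and a Gaussian law $F$ on the line. If the standard deviation of $F$ is at least $T/10$, then $|\int\psi\,dF|\le e^{-T^2/200}$, and so
$$\|\psi'\|_{L^1}\,d(P_h,F)\ge ac_0/T-e^{-T^2/200}.$$
Otherwise $F$ gives mass at least $0.68$ to an interval of length $T/5$. Since $P_h$ has density at most $0.8/T$, in this case $d(P_h,F)\ge1/4$. Hence $\Delta_P(h)$ is at least a constant times $1/T$. The corresponding slopes $s/T$ fill a subset of $[0,2]$ of length at least $b/J$, which proves the claim. $\square$

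**Example 3.8** *Dissipativity does not give uniformity in $P$.* Let $\mu_1,\mu_2$ be the laws of $\sum_j2^{-j}G_jv_j$ and $\sum_j8^{-j}G_jv_j$. Their average $\mu$ is dissipative. Let $P$ be the law of $Gv_1+4^n\xi v_n$, where $\xi$ is an independent random sign, and let $n\to\infty$. The ratio $4^n|\langle h,v_n\rangle/\langle h,v_1\rangle|$ tends in probability to $\infty$ under $\mu_1$ and to $0$ under $\mu_2$. Since $\Delta(\mathcal L(\xi))\ge1/4$, both $\mu\{\Delta_P>1/5\}$ and $\mu\{\Delta_P\le\varepsilon\}$ tend to $1/2$, for every fixed $\varepsilon\in(0,1/5)$. $\square$

## 4 Goodness-of-fit tests

Let $Y_1,\dots,Y_n$ be a sample from $P$, with empirical measure $\mathbb P_n$. Let $U_1,\dots,U_k$ be independent directions with law $\mu$, independent of the sample. A *$k$-projection test of level $a$* uses only the $U_i$ and the products $\langle Y_j,U_i\rangle$, and rejects every Gaussian $P$ with conditional probability at most $a$ given the directions.

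One such test rejects when
$$\max_{i\le k}\Delta_{\mathbb P_n}(U_i)>t_n:=\sqrt{\log(2k/a)/(2n)}. \tag{14}$$
Its level follows from Massart's inequality [10]: the Kolmogorov distance between a law on the line and its empirical measure exceeds $x$ with probability at most $2e^{-2nx^2}$.

The next result shows that, against alternatives separated by $\delta$, the best error probability that can be guaranteed is of order $n^{-(2/\pi+o(1))k\delta^2}$, where $o(1)$ refers to $\delta\to0$. To this precision, the joint law of the $k$ projections is of no more use than their marginals.

**Theorem 4.1** *Fix $k\ge1$ and $a,q\in(0,1)$.*

*(i) Let $0<c<4/\pi$. There are $\delta_0=\delta_0(c)$ and $C=C(c,k,a,q)$ such that, for every log-concave $\mu$, every $0<\delta\le\delta_0$ and every $P$ with $\mu\{\Delta_P>\delta\}\ge q$, the test (14) accepts with probability at most $Cn^{-kc\delta^2/2}$.*

*(ii) Let $c>4/\pi$, let $\delta$ be sufficiently small, and let $\mu$ be standard Gaussian on $\mathbb R^{k+1}$. There is $P$ with $\mu\{\Delta_P>\delta\}\ge q$ under which, for all large $n$, every $k$-projection test of level $a$ accepts with probability at least $n^{-kc\delta^2/2}$.*

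PROOF.- (i) Put $W=\max_i\Delta_P(U_i)$ and $\theta=kc\delta^2\le2k$. Since $D\ge\Delta_P$ for every Gaussian $Q$, Theorem 3.2 gives $\nu(W\le x)\le(C/q)^kx^\theta$ for all $x>0$. Acceptance requires an empirical error of at least $W-t_n$ in a direction attaining $W$. By Massart's inequality, its probability is at most
$$\nu(W\le t_n)+\sum_{j\ge0}2e^{-2j^2}\,\nu\Big(W\le t_n+\frac{j+1}{\sqrt n}\Big)\le Cn^{-\theta/2}.$$

(ii) Let $m$ be the largest odd integer with $\lambda_m>2\delta$. Then $m\sim\pi/(8\delta^2)$, so $1/(4m)<c\delta^2/2$ for small $\delta$. Let $P$ and $P_0$ be the laws of $(R\xi_m,G_1,\dots,G_k)$ and $(RG_0,G_1,\dots,G_k)$. By (12), we can fix $R$ so large that $\mu\{\Delta_P>\delta\}\ge q$.

Write the matrix with rows $U_i$ as $(u\mid\Sigma)$, where $u\in\mathbb R^k$ and $\Sigma$ is square. For fixed $b>0$, the event
$$\mathcal E_n=\{\|\Sigma^{-1}\|\le1,\ \|u\|\le bn^{-1/(4m)}\}$$
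has probability at least a positive constant times $n^{-k/(4m)}$.

Condition on directions in $\mathcal E_n$. Multiply the vector of projections of each observation by $\Sigma^{-1}$, and rotate $\Sigma^{-1}u$ onto the first axis. Under $P$ the resulting vector is distributed as $(G_1+\tau\xi_m,G_2,\dots,G_k)$, with $0\le\tau\le Rbn^{-1/(4m)}$. Under $P_0$, the variable $\xi_m$ is replaced by $G_0$.

By (13), the $\chi^2$-divergence between the two projected samples is at most $\exp(A_m^2(Rb)^{4m})-1$. For small $b$, their total variation distance is thus at most $(1-a)/2$. Since the test accepts $P_0$ with conditional probability at least $1-a$, it accepts $P$ with probability at least $(1-a)\nu(\mathcal E_n)/2$. This exceeds $n^{-kc\delta^2/2}$ for large $n$. $\square$

## 5 Appendix: From approximate moments to the Kolmogorov distance

When moments match exactly, the distance to the normal law is controlled by the classical Chebyshev–Markov–Stieltjes inequalities; see also [9] and [14]. We need the sharp asymptotic constant under the approximate condition (3).

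We use a smoothing inequality of Prawitz–Vaaler type (see [17]). If $E|X|<\infty$ and $T>0$, then
$$d(\mathcal L(X),N(0,1))\le\frac{\pi}{\sqrt{2\pi}\,T}+\int_{-T}^T\frac{|Ee^{\mathrm itX}-e^{-t^2/2}|}{|t|}\,dt. \tag{15}$$

Since the first constant matters, we recall the argument. A rescaling of Beurling's function [17] gives a bounded continuous $b\ge\mathbf 1_{[0,\infty)}$, with spectrum in $[-T,T]$, such that $\int(b-\mathbf 1_{[0,\infty)})=\pi/T$. Let $\lambda=\mathcal L(X)-N(0,1)$. Then $b*\lambda$ is continuous and integrable. Its Fourier transform vanishes outside $[-T,T]$ and is bounded by $|\hat\lambda(t)|(1/|t|+\pi/T)$. By inversion, $\|b*\lambda\|_\infty$ is at most the integral in (15). Now
$$\nu(X\le x)\le Eb(x-X)\le\nu(G\le x)+\frac\pi{\sqrt{2\pi}\,T}+\|b*\lambda\|_\infty,$$
and the opposite bound follows by considering $-X$.

**Lemma 5.1** *The numbers $\kappa_m$ defined through (3) satisfy (4).*

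PROOF.- Fix $\vartheta\in(0,1)$ and let $X$ satisfy (3). We call a quantity *negligible* if it is at most $Ce^{-m/C}$, with $C$ depending only on $\vartheta$. Consider the truncated Hermite expansion of $e^{\mathrm iux}$,
$$w_u(x)=\sum_{j<m}a_j(u)H_j(x),\qquad a_j(u)=e^{-u^2/2}\frac{(\mathrm iu)^j}{\sqrt{j!}}.$$
We have
$$xH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1},\qquad a_j'=\mathrm i\big(\sqrt{j+1}\,a_{j+1}+\sqrt j\,a_{j-1}\big).$$
Consequently
$$\partial_uw_u-\mathrm ixw_u=\mathrm i\sqrt m\,(a_mH_{m-1}-a_{m-1}H_m),\qquad w_0=1.$$
Multiply by $e^{-\mathrm iux}$ and integrate in $u$. Since $EH_j(X)^2\le2$ for $j\le m$, we get
$$\|w_u(X)-e^{\mathrm iuX}\|_{L^2(\nu)}\le\sqrt{2m}\int_0^{|u|}\big(|a_m(v)|+|a_{m-1}(v)|\big)\,dv. \tag{16}$$

The numbers $|a_j(v)|^2$ are the Poisson probabilities with mean $v^2$. By the Chernoff bound, (16) is negligible, uniformly for $|u|\le\vartheta\sqrt m$. Hence $|Ew_u(X)^2-Ee^{2\mathrm iuX}|$ is negligible in that range, and the same holds with $G$ in place of $X$. Moreover, by (3) and the Cauchy–Schwarz inequality,
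$$|Ew_u(X)^2-Ew_u(G)^2|\le e^{-m}\Big(\sum_{j<m}|a_j(u)|\Big)^2\le me^{-m}.$$

It follows that, for $T=2\vartheta\sqrt m$,
$$\rho:=\sup_{|t|\le T}|Ee^{\mathrm itX}-e^{-t^2/2}|$$
is negligible. The difference inside the supremum is also at most $(E|X|+E|G|)|t|\le3|t|$, and therefore at most $\sqrt{3\rho|t|}$. So the integral in (15) is at most $4\sqrt{3\rho T}$, which is negligible. We conclude that
$$\limsup_{m\to\infty}\sqrt m\,\kappa_m\le\vartheta^{-1}\sqrt{\pi/8}.$$
Letting $\vartheta\uparrow1$ ends the proof. $\square$
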